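# Order-Optimal Velocity and Disturbance Estimator for Autonomous Surface Vehicles with Position and Heading Noise of Unknown Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimator of the velocities and lumped disturbances of a surface vehicle is designed for the case in which both position and heading are noisy. The heading error must not exceed 30°, but the design uses no other bound on the noises, the yaw rate, or the speed. The estimator has a fixed number of states. For every bounded yaw rate, its error is input-to-state stable with respect to the disturbance rate, the position noise, and the product of heading noise and speed.

Suppose further that the disturbance rate is below a known constant $\Omega$, and let $N,\delta,R,V$ be the unknown bounds on position noise, heading noise, yaw rate, and speed. After a transient, the velocity and disturbance errors are at most an absolute constant times $E=\Omega^{1/3}N^{2/3}+NR+\delta V$ and $\sqrt{\Omega E}$, respectively, for all $E$ in an arbitrarily wide prescribed range. The constant is large and has not been optimised. When $E\le V$, no estimator improves on these orders, even if it knows all the bounds.

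**Index Terms.** Autonomous surface vehicles, disturbance estimation, heading noise, hybrid observers, worst-case accuracy.

## I. Introduction

Autonomous surface vehicles (ASVs) used for monitoring and surveying often carry only a satellite receiver and a compass. Their controllers also need the body-fixed velocities and the combined effect of wind, waves, and uncertain hydrodynamics [1]. These quantities are commonly reconstructed by extended state observers, which are surveyed in [2].

One line of work addresses the vessel model directly. Liu *et al.* [3] recover velocities and disturbances from noiseless measurements. Bejarano, N-Yo, and Orihuela [4] admit position noise, using a body-frame analysis that goes back to [5]. Their main result [4, Thm. III.2] is that the positional error is input-to-state stable (ISS) if the heading is exact, the range of the yaw rate is known, and a set of linear matrix inequalities (LMIs) is feasible. Heading noise and feasibility are left open there, and the error bound is optimised only within one family of gains. Orihuela *et al.* [6] later gave a set-membership version of the observer; such methods take the uncertainty bounds as design data. Menges and Rasheed [7] estimate the noise strength online, but assume measured velocities.

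A second line of work concerns the best accuracy attainable in differentiation. Linear differentiators reach the optimal order when tuned to the noise level [8], and sliding-mode differentiators reach it without knowing that level [9]. Seeber and Haimovich [10] have recently constructed optimal exact differentiators of every order. Applying these results to the position of a vessel requires a known bound on its third derivative, which involves the speed, the yaw rate, and the yaw acceleration. They also do not cover an uncertain rotation between the frames.

This work starts from the model of [4] and makes the following contributions:

- ISS is obtained with heading noise of up to 30°, for every bounded yaw rate, without knowing the bound and without LMIs. The heading noise enters multiplied by the speed, which is unavoidable.
- Given a bound $\Omega$ on the disturbance rate, the same observer attains errors of order $E$ and $\sqrt{\Omega E}$ over a prescribed range of $E$, without knowing $N,\delta,R,V$. Its number of states does not depend on the range. A variant attains these orders asymptotically for all $E\ge0$.
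- For $E\le V$, these orders are shown to be optimal among all estimators.
- The LMIs of [4] are shown to be always feasible, although each gain of that form fails on some steady turn.

To the best of our knowledge, the error law and its attainment without the bounds are new. The design borrows dead-beat corrections, as in [11], and the zooming logic used against unknown disturbances in quantised control [12]. Adapting a sampling step to unknown noise appears in [13]. The lower bound is a two-point argument of the kind used in optimal recovery [14].

Section II states the problem, and Section III presents the observer and both bounds. Section IV compares it with earlier designs and discusses tuning. Section V concludes.

## II. Problem formulation

### A. Preliminaries

Planar vectors are written as complex numbers, so a rotation by $\psi$ is a product by $e^{i\psi}$. Suprema of signals are pointwise, and $|I|$ is the length of an interval $I$. For $x=(x_\eta,x_\nu,x_\sigma)\in\mathbb C^3$ and $h>0$, let

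$$
\|x\|_h=\max\left\{\frac{|x_\eta|}{8h^3},\ \frac{|x_\nu|}{4h^2},\ \frac{|x_\sigma|}{h}\right\}.
$$

Notice that $\|x\|_{h'}\le (h/h')\|x\|_h$ for $h'\ge h$.

**Definition 1** [15]. An error $e$ is ISS with respect to an input $w$ if there are $\Xi\in\mathcal{KL}$ and $\phi\in\mathcal K_\infty$ such that $|e(t)|\le\Xi(|e(0)|,t)+\phi(\sup|w|)$ for all $t\ge0$, all initial errors, and all bounded inputs.

### B. ASV Dynamics

Let $\eta$ be the earth-fixed position, $\nu$ the surge-sway velocity, $\psi$ the heading, and $r=\dot\psi$ the yaw rate. The positional model of [3], [4] is

$$
\dot\eta=e^{i\psi}\nu,\qquad \dot\nu=a+\sigma,\qquad \dot\sigma=\omega. \tag{1}
$$

Here $\sigma$ is the lumped disturbance and $a$ is the known acceleration due to the actuators. A pure surge force gives a real $a$. The rotational model is $\dot r=a_r+\sigma_r$, $\dot\sigma_r=\omega_\psi$, with $a_r$ known. The measurements are

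$$
y=\eta+n,\qquad \theta=\psi+n_\psi .
$$

**Assumption 1.** The signals $a,\omega,n,r$ are measurable and bounded on bounded intervals.

**Assumption 2.** The heading noise is measurable and $|n_\psi|\le\pi/6$.

**Remark 1.** In [4], $n_\psi=0$ and the limits of $r$ are design data. The remaining restriction to 30° is discussed in Remark 4.

In terms of the measured heading, the kinematics read

$$
\dot\eta=e^{i\theta}\nu+d,\qquad d=(e^{i\psi}-e^{i\theta})\nu,\qquad |d|\le|n_\psi|\,|\nu| .
$$

Throughout, $W,N,R,D$ denote bounds on $|\omega|,|n|,|r|,|d|$ over the time interval under consideration. If $|n_\psi|\le\delta$ and $|\nu|\le V$, one may take $D=\delta V$.

### C. Proposed Observer Structure

The estimate $\hat\chi=(\hat\eta,\hat\nu,\hat\sigma)$ follows the model

$$
\dot{\hat\eta}=e^{i\theta}\hat\nu,\qquad \dot{\hat\nu}=a+\hat\sigma,\qquad \dot{\hat\sigma}=0,
$$

and receives corrections $\hat\chi\leftarrow\hat\chi+\Delta$ at isolated instants. The error $e=(\eta,\nu,\sigma)-\hat\chi$ is taken right-continuous, and $e^-$ denotes its left limit. Between corrections,

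$$
\dot e_\eta=e^{i\theta}e_\nu+d,\qquad \dot e_\nu=e_\sigma,\qquad \dot e_\sigma=\omega. \tag{2}
$$

Hence, $u$ time units after an instant $s$, and before any further correction,

$$
\begin{aligned}
|e_\sigma|&\le|e_\sigma(s)|+Wu,\\
|e_\nu|&\le|e_\nu(s)|+u|e_\sigma(s)|+Wu^2/2,\\
|e_\eta|&\le|e_\eta(s)|+u\big(|e_\nu(s)|+D\big)+u^2|e_\sigma(s)|/2+Wu^3/6 .
\end{aligned} \tag{3}
$$

**Problem 1.** Choose the corrections and their instants, without using $N$, $R$, or $D$, so that:

1. for every bounded yaw rate, $e$ is ISS with respect to $(\omega,n,d)$;
2. if $|\omega|\le\Omega$ for a given $\Omega>0$, the steady-state bounds on $e_\nu$ and $e_\sigma$ are within an absolute factor of the best that any estimator can guarantee.

## III. Observer Design and Analysis

### A. Positional Observer Design and Analysis

For an interval $I$, let $q(I)=\int_Ie^{i\theta(u)}du$. The interval is called *usable* if $|q(I)|\ge|I|/2>0$. In that case, define a weighted mean and a complex node by

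$$
\Lambda_If=\frac1{q(I)}\int_Ie^{i\theta(u)}f(u)\,du,\qquad z_I=\frac1{q(I)}\int_Ie^{i\theta(u)}u\,du .
$$

Three properties will be used.

- **(P1)** $|\Lambda_If|\le2\sup_I|f|$, and $\Lambda_IP=P(z_I)$ for every affine function $P$.
- **(P2)** The node $z_I$ lies in the closed disc with diameter $I$. Indeed, if $m$ is the midpoint of $I$, then $|z_I-m|\le(2/|I|)\int_I|u-m|\,du=|I|/2$.
- **(P3)** If $|I|>0$ and $R|I|\le1$, then $|q(I)|>|I|/2$. Indeed, $|\theta-\psi(m)|\le\pi/6+1/2<\pi/3$ on $I$.

The tuning parameters are $\Omega>0$, $h_{\min}>0$, and $h_{\max}=2^Jh_{\min}$, with $J\ge0$ an integer. The observer works in consecutive *cycles*. Each has a *scale* $h\in\{h_{\min},2h_{\min},\dots,h_{\max}\}$ and lasts $3h$. The first starts at $t_0=0$ with scale $h_{\max}$. The cycle from $t_k$ to $t_{k+1}=t_k+3h$ has three stages.

*1) Probing.* Two probes start, at $s=t_k$ and at $s=t_k+2h$. Each ends at the first $s'>s$ at which $s'-s=h$ or $|q([s,s'])|=(s'-s)/2$. By (P3), the interval $I=[s,s']$ is well defined and usable, and $|I|\ge\min\{h,1/R\}$. With the innovation $\tilde y=y-\hat\eta$, the probe returns its node $z_I$ and the reading

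$$
\zeta=\frac{\tilde y(s')-\tilde y(s)}{q(I)} .
$$

Innovations at $t_{k+1}$ are evaluated before correcting. Integrating (2) gives

$$
|\zeta-\Lambda_Ie_\nu|\le\frac{4N}{|I|}+2D\le\varepsilon(h):=4N\max\{1/h,R\}+2D. \tag{4}
$$

*2) Proposal.* At $t_{k+1}$, the two results $(z_1,\zeta_1)$ and $(z_2,\zeta_2)$ define

$$
\Delta_\eta=\tilde y(t_{k+1}),\qquad \Delta_\sigma=\frac{\zeta_2-\zeta_1}{z_2-z_1},\qquad \Delta_\nu=\zeta_2+\Delta_\sigma(t_{k+1}-z_2). \tag{5}
$$

By (P2),

$$
|z_2-z_1|\ge h,\qquad |t_{k+1}-z_2|\le h. \tag{6}
$$

*3) Decision.* If $\|\Delta\|_h\le30\,\Omega$ or $h=h_{\max}$, the cycle is *accepted*: $\Delta$ is applied, and the next scale is $\max\{h/2,h_{\min}\}$. Otherwise it is *rejected*: no correction is made, and the next scale is $2h$.

Since rejections double the scale, the following holds.

- **(P4)** A run of rejected cycles, together with the next cycle, lasts less than $6h$, where $h$ is the scale of that last cycle.

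The implementation needs a timer, the scale, a mode flag, and eight complex registers. Three of these hold $\hat\chi$, three serve the running probe, and two store the result of the first probe.

**Lemma 1.** If the bounds $W,N,R,D$ hold during a cycle of scale $h$, then at its end

$$
|\Delta_\eta-e_\eta^-|\le N,\qquad |\Delta_\nu-e_\nu^-|\le3\varepsilon(h)+8Wh^2,\qquad |\Delta_\sigma-e_\sigma^-|\le\frac{2\varepsilon(h)}h+6Wh .
$$

*Proof.* The first bound follows from $\tilde y=e_\eta+n$. Let $m$ be the midpoint of the cycle and $P(u)=e_\nu(m)+e_\sigma(m)(u-m)$. Then $|e_\nu-P|\le9Wh^2/8$ during the cycle. By (P1) and (4),

$$
|\zeta_j-P(z_j)|\le g:=\varepsilon(h)+9Wh^2/4,\qquad j=1,2.
$$

By (5) and (6), $|\Delta_\sigma-e_\sigma(m)|\le2g/h$ and $|\Delta_\nu-P(t_{k+1})|\le3g$. It remains to add $|e_\sigma^--e_\sigma(m)|\le3Wh/2$ and $|e_\nu^--P(t_{k+1})|\le9Wh^2/8$. ∎

**Theorem III.1.** Let Assumptions 1 and 2 hold. Fix $t\ge0$, let $W,N,R,D$ be bounds valid on $[\max\{0,t-30h_{\max}\},t]$, and put

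$$
E=\Omega^{1/3}N^{2/3}+NR+D. \tag{7}
$$

(i) There is a constant $c$, depending only on $h_{\min}$ and $h_{\max}$, such that

$$
|e(t)|\le c\,\big(W+(1+R)N+D\big)+c\,|e(0)|\,\mathbf 1_{\{t<3h_{\max}\}} .
$$

In particular, for every bound on the yaw rate, $e$ is ISS with respect to $(\omega,n,d)$.

(ii) There is an absolute constant $C$ such that, if $t\ge30h_{\max}$, $W\le\Omega$, and $4E\le\Omega h_{\max}^2$, then

$$
|e_\nu(t)|\le C\big(E+\Omega h_{\min}^2\big),\qquad |e_\sigma(t)|\le C\big(\sqrt{\Omega E}+\Omega h_{\min}\big). \tag{8}
$$

*Proof.* (i) For $t<3h_{\max}$, apply (3) from $s=0$. The first cycle is accepted at $3h_{\max}$. For any later $t$, (P4) shows that the latest accepted cycle ended less than $6h_{\max}$ ago, so it began less than $9h_{\max}$ ago. Lemma 1 bounds the error left by that cycle, independently of earlier errors, and (3) carries the bound to time $t$.

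(ii) Let $T=\sqrt{E/\Omega}$, and let $H$ be the smallest available scale with $H\ge2T$. It exists by hypothesis, and $H\le\max\{4T,h_{\min}\}$. Since $T\ge(N/\Omega)^{1/3}$, one has $\varepsilon(H)\le4E\le\Omega H^2$.

Choose the units of time and length so that $H=\Omega=1$. It suffices to bound $\|e(t)\|_1$ by an absolute constant. With $\ell=\min\{1,1/R\}$, the inequality $\varepsilon(1)\le1$ gives

$$
N\le\ell/4,\qquad D\le1/2. \tag{9}
$$

Only cycles that start in $[t-30h_{\max},t]$ are considered, up to time $t$. A cycle is called *coarse* if $h\ge1$ and *fine* if $h\le1/2$. A *phase* is a maximal run of cycles of one type. By Lemma 1, a coarse cycle satisfies

$$
|\Delta_\eta-e^-_\eta|\le h^3/4,\qquad |\Delta_\nu-e^-_\nu|\le11h^2,\qquad |\Delta_\sigma-e^-_\sigma|\le8h. \tag{10}
$$

In particular, $\|\Delta-e^-\|_h\le8$. The proposals of fine cycles may instead be dominated by noise.

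*Step 1: a coarse cycle that follows an accepted coarse cycle is accepted.* Let its scale be $h$, so that the previous scale was $h$ or $2h$. By (9) and (10), it starts with

$$
|e_\eta|\le h^3/4,\qquad |e_\nu|\le44h^2,\qquad |e_\sigma|\le16h .
$$

Applying (3) with $u=3h$ and adding (10) gives

$$
|\Delta_\eta|\le210.5\,h^3,\qquad |\Delta_\nu|\le107.5\,h^2,\qquad |\Delta_\sigma|\le27h .
$$

Thus $\|\Delta\|_h\le27$, and the cycle is accepted.

Consequently, a coarse phase consists of rejections followed by acceptances. Within $6h_{\max}+3h_{\max}$ of its start, a cycle of scale $1$ is accepted, which leaves $\|e\|_1\le8$. If $h_{\min}<1$, the phase ends there. If $h_{\min}=1$, all later cycles have scale $1$ and are accepted, so (3) proves the claim. From now on, let $h_{\min}<1$.

*Step 2: fine phases.* It is claimed that there is an absolute constant $C_1\ge1$ such that $\|e(t')\|_1\le C_1$ at any instant $t'$ of a fine phase, its end included, in either of two situations:

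- (a) the phase began with $\|e\|_1\le8$, at most $15$ time units before $t'$;
- (b) the phase began at least $15$ time units before $t'$.

Below, $O(1)$ denotes a quantity bounded by an absolute constant.

A fine cycle has $h<h_{\max}$, so its acceptance implies $\|\Delta\|_h\le30$, and hence $\|\Delta\|_1\le30h$. The fine cycles that end in a given interval of length $15$ last at most $16.5$ in total. Their corrections therefore satisfy

$$
\sum\|\Delta\|_1\le165. \tag{11}
$$

In situation (a), integrating (2) with these jumps, successively for $e_\sigma$, $e_\nu$, and $e_\eta$, gives the claim.

In situation (b), let $K=[t'-15,t']$ and $P(u)=e_\nu(t')+e_\sigma(t')(u-t')$. Integrating the last two equations of (2) backwards from $t'$ and using (11) gives

$$
e_\nu=P+O(1)\quad\text{on }K. \tag{12}
$$

It will be shown that every interval $[u,u+7]\subset K$ contains a usable interval $I$ with

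$$
|\Lambda_Ie_\nu|\le51. \tag{13}
$$

By (P4), every subinterval $(v,v+3]$ of $K$ contains an acceptance instant. Choose one, $s_0\in(u,u+3]$, and let $s_1<s_2<\cdots$ be the following ones. Let $s_p$ be the first with $s_p-s_0\ge\ell/2$. Then $s_p\le u+7$. There are two cases.

Suppose first that $s_p-s_0\le\ell$, and take $I=[s_0,s_p]$, which is usable by (P3). Each acceptance leaves $e_\eta=-n$, so the first equation of (2) telescopes to

$$
\int_Ie^{i\theta}e_\nu=n(s_0)-n(s_p)+\sum_{j=1}^p\Delta_\eta(s_j)-\int_Id .
$$

The noise thus appears only twice, however many cycles $I$ contains. An accepted fine cycle has $|\Delta_\eta|\le240h^3\le20\cdot3h$, so the sum has modulus at most $20|I|$. By (9), $2N\le|I|$ and $D|I|\le|I|/2$. Dividing by $|q(I)|\ge|I|/2$ gives $|\Lambda_Ie_\nu|\le43$.

Suppose instead that $s_p-s_0>\ell$. Then $s_p-s_{p-1}>\ell/2$, so by (P4) the cycle accepted at $s_p$ has scale $h>\ell/12$. Take as $I$ its second probe, for which $|I|\ge\ell/12$. By (5) and (6),

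$$
|\zeta_2|\le|\Delta_\nu|+h|\Delta_\sigma|\le150h^2\le37.5 .
$$

By (4) and (9), $|\Lambda_Ie_\nu|\le37.5+12+1$. This proves (13).

Apply (13) in the first seven and the last seven time units of $K$, obtaining nodes $z$ and $z'$. By (P1) and (12), $P(z)$ and $P(z')$ are $O(1)$. By (P2), $|z'-z|\ge1$ and $|t'-z'|\le7$. Hence the slope $e_\sigma(t')$ and the value $e_\nu(t')$ of $P$ are $O(1)$, and (12) gives $e_\nu=O(1)$ on $K$.

Finally, $|e_\eta|\le N$ at the latest acceptance, which took place at most $3$ time units before $t'$. Integrating (2) from that instant gives $e_\eta(t')=O(1)$, and the claim follows.

*Step 3: coarse phases.* Let a coarse phase start at $s$ with $\|e(s)\|_1\le M$. If all its earlier cycles were rejected, its cycle of scale $h$ ends before $s+6h$. Since $\|e(s)\|_h\le M/h$, inequalities (3) and (9) give $\|e^-\|_h\le6+7M/h$. By (10),

$$
\|\Delta\|_h\le14+7M/h. \tag{14}
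$$

The cycle is therefore accepted if $h\ge M$.

A coarse phase that follows a fine phase starts at scale $1$. If $M=C_1$, then (14) and Step 1 show that its scales never exceed $2C_1$. Each of its corrections leaves $\|e\|_1\le8(2C_1)^3$, and each stretch without corrections lasts less than $12C_1$. By (3), $\|e\|_1\le C_2$ throughout the phase, with $C_2$ absolute.

*Step 4: conclusion.* The first cycle considered starts no later than $t-27h_{\max}$. Within the next $15+9h_{\max}\le24h_{\max}$ time units, either a fine phase has lasted $15$ time units, or a coarse phase has ended with $\|e\|_1\le8$. From that instant on, Steps 2 and 3 apply alternately. Each fine phase ends with $\|e\|_1\le C_1$, and each coarse phase ends with $\|e\|_1\le8$, so the constants do not accumulate. Hence $\|e(t)\|_1\le\max\{C_1,C_2\}$, which is (8) in the original units. ∎

With $n_\psi=0$, part (i) gives the ISS conclusion of [4, Thm. III.2] without known yaw limits or LMIs. Part (ii) gives the orders $E$ and $\sqrt{\Omega E}$ whenever $\Omega h_{\min}^2\le E\le\Omega h_{\max}^2/4$. Both ends of this range can be removed asymptotically.

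**Corollary III.2.** Start the observer at any scale $h_0$, remove the cap $h_{\max}$, and use the floor $h_{\min}(t)=2^{-\lfloor t/h_0\rfloor}h_0$. Let Assumptions 1 and 2 hold, let $|\omega|\le\Omega$, and let $N,R,D$ be any finite bounds valid for all time. Then, for every initial error,

$$
\limsup_{t\to\infty}|e_\nu|\le CE,\qquad \limsup_{t\to\infty}|e_\sigma|\le C\sqrt{\Omega E},
$$

with $C$ absolute. In particular, both errors tend to zero in the absence of noise, even if the disturbance keeps varying.

*Proof.* The floor is bounded away from zero on bounded intervals, so cycles do not accumulate. Fix any $H=2^jh_0\ge2\sqrt{E/\Omega}$ with $j\in\mathbb Z$. Once the floor is below $H$, Steps 1–3 apply, except for the duration bound $9h_{\max}$. In its place, (14) shows that every coarse phase ends, whatever its initial error. Thus $\|e\|_H\le\max\{C_1,C_2\}\,\Omega$ eventually. Take the smallest such $H$ if $E>0$, and let $H\to0$ if $E=0$. ∎

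**Remark 2.** This variant has no uniform lower bound on its cycle length, and nothing is claimed for it when $|\omega|$ exceeds $\Omega$. The fixed floor and the cap in Theorem III.1 provide those two properties.

**Remark 3.** For the unwrapped heading, the rotational model is the real case of (1) with the rotation factor replaced by $1$. A second copy of the observer therefore handles it, with $R=D=0$ and $N=\delta$. If $|\omega_\psi|\le\Omega_\psi$, the errors in $r$ and $\sigma_r$ have the usual differentiator orders $\Omega_\psi^{1/3}\delta^{2/3}$ and $\Omega_\psi^{2/3}\delta^{1/3}$, under the corresponding range conditions.

### B. Optimality of the Error Bounds

**Theorem III.3.** Let $\Omega,V>0$, $N,R\ge0$, and $0\le\delta\le\pi/6$. Let $E$ be given by (7) with $D=\delta V$, and suppose $E\le V$. Consider the motions and noises with

$$
|\omega|\le\Omega,\quad |n|\le N,\quad |r|\le R,\quad |n_\psi|\le\delta,\quad |\nu|\le V .
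$$

Let an estimator be any function of the measurements, the control inputs, the exact yaw rate, and these five bounds. Then, with suprema over this class,

$$
\sup\ \limsup_{t\to\infty}|e_\nu|\ge\frac E4,\qquad \sup\ \limsup_{t\to\infty}|e_\sigma|\ge\frac{\sqrt{\Omega E}}2 .
$$

*Proof.* If two motions produce the same data, the estimates coincide. For one of the two, the upper limit of the error is then at least half the upper limit of their difference. Two such pairs are built, both with constant yaw rate and at most a surge force.

If $N>0$, let $\lambda>0$ solve $N(R+\lambda)\lambda^2=\Omega$, and put $E_1=N(R+\lambda)=\Omega/\lambda^2$. Since $\lambda^3\le\Omega/N$,

$$
\max\{\Omega^{1/3}N^{2/3},NR\}\le E_1\le\Omega^{1/3}N^{2/3}+NR\le V .
$$

Take $\psi=\theta=Rt$, $a=0$, and

$$
\eta_\pm=\pm Ne^{i(R+\lambda)t},\qquad \nu_\pm=\pm iE_1e^{i\lambda t},\qquad \sigma_\pm=\dot\nu_\pm,\qquad n_\pm=-\eta_\pm .
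$$

Both motions satisfy (1), with $|\omega_\pm|=\Omega$ and $y=0$. Their half-differences in $\nu$ and $\sigma$ have moduli $E_1$ and $\sqrt{\Omega E_1}$.

If $\delta>0$, put $E_2=V\sin\delta$ and $\lambda=\sqrt{\Omega/E_2}$. Take $\theta=0$, $\psi_\pm=\pm\delta$, $n=0$, and

$$
\nu_\pm=Ve^{\mp i\delta}\cos\lambda t,\qquad a=-V\lambda\cos\delta\,\sin\lambda t,\qquad \sigma_\pm=\pm iE_2\lambda\sin\lambda t .
$$

Both motions satisfy (1), with $y=\eta=(V/\lambda)\sin\lambda t$ and $|\omega_\pm|\le\Omega$. Their half-differences are periodic, with amplitudes $E_2$ and $\sqrt{\Omega E_2}$.

Set $E_1=0$ if $N=0$, and $E_2=0$ if $\delta=0$. Then $E\le2E_1+(\pi/3)E_2\le4\max\{E_1,E_2\}$, and the result follows. ∎

**Remark 4.** The term $NR$ shows that no ISS gain can be uniform over all yaw rates and speeds. The term $\delta V$ shows that heading noise must be weighted by the speed. If heading errors of 30° or more are allowed, the second pair forces a velocity error of $V/2$, whereas the estimate $\hat\nu=0$ already achieves $V$. Assumption 2 thus excludes only cases in which worst-case velocity estimation is nearly useless. The first pair also shows that $y$ itself is a worst-case optimal position estimate.

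**Remark 5.** The parameter $\Omega$ cannot be dispensed with as well. The data $y=e^{it}$, $\theta=a=0$ come both from a noiseless circular motion and from a vehicle at rest with $\omega=0$. If $\Omega$ in (7) were replaced by the true $\sup|\omega|$, both would have $E=0$, although their velocities differ.

## IV. Comparison and tuning

The comparisons in this section are analytical; no simulations are reported.

### A. Comparison with Similar Approaches

In real coordinates with $2\times2$ blocks, let

$$
A_0=\begin{bmatrix}0&I&0\\0&0&I\\0&0&0\end{bmatrix},\quad C_p=\begin{bmatrix}I&0&0\end{bmatrix},\quad S=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\quad S_T=\operatorname{diag}(S^T,0,0).
$$

The body-frame error of the observer in [4] has system matrix $A_0+rS_T-LC_p$, with a constant gain $L=-P^{-1}Y$. Write $\operatorname{He}X=X+X^T$ and $F(r)=\operatorname{He}\big(P(A_0+rS_T)+YC_p\big)$. For a decay rate $\alpha\ge0$, the design requires

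$$
P>0,\qquad F(r)+I\le0,\qquad F(r)+2\alpha P\le0,\qquad r\in\{r_{\min},r_{\max}\}. \tag{15}
$$

Its only other constraint holds once the cost variable is large enough. The first statement below answers the feasibility question in [4, Remark 7], by the usual high-gain scaling.

**Proposition IV.1.** The LMIs (15) are feasible for all finite $r_{\min},r_{\max}$ and all $\alpha\ge0$. However, for every gain $L$ there is a constant yaw rate $r$ for which $A_0+rS_T-LC_p$ is not Hurwitz, so that the error is not ISS on that turn.

*Proof.* By observability, there are $L_0$ and $P_0>0$ with $\operatorname{He}\big(P_0(A_0-L_0C_p)\big)=-I$. Put

$$
\Gamma=\operatorname{diag}(I,\lambda^{-1}I,\lambda^{-2}I),\qquad P=\mu\Gamma P_0\Gamma,\qquad Y=-\mu\lambda\Gamma P_0L_0,
$$

with $\lambda,\mu>0$. Since $\Gamma A_0=\lambda A_0\Gamma$, $C_p\Gamma=C_p$, and $\Gamma S_T=S_T\Gamma$,

$$
F(r)+2\alpha P=\mu\,\Gamma\big[-\lambda I+r\operatorname{He}(P_0S_T)+2\alpha P_0\big]\Gamma .
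$$

For large $\lambda$, this is negative definite at both endpoints. A large $\mu$ then gives $F(r)+I\le0$.

For the second statement, let $L_1,L_2,L_3$ be the blocks of $L$, and let $X(s)=s^3I+s^2L_1+sL_2+L_3$. The characteristic polynomial is

$$
\det\big(X(s)+rs^2S\big)=\det X(s)+rs^2(b_1s^2+b_2s+b_3)+r^2s^4,
$$

where $b_j=(L_j)_{21}-(L_j)_{12}$. Suppose that it is Hurwitz for every real $r$. Its coefficients are then positive for every $r$, which forces $b_2=b_3=0$ and $\det L_3>0$. Substitute $s=r^{-1/2}w$ and let $r\to+\infty$. The polynomial converges locally uniformly to $w^4+\det L_3$, which has a zero with positive real part. By Rouché's theorem, so does the original polynomial for large $r$, a contradiction. ∎

Even on a straight course with an exact compass, linear estimators cannot follow the law (7) across noise levels. This effect is familiar from differentiation [8]. It applies to the observer of [4] and to Kalman filters with fixed weights, started from a zero estimate.

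**Proposition IV.2.** Let $\psi=\theta=a=0$, and let $\hat\nu$ depend linearly on $y$. Denote by $G(N)$ the worst value of $\limsup|e_\nu|$ under $|\omega|\le\Omega$ and $|n|\le N$. If $G(N_j)\le\gamma\,\Omega^{1/3}N_j^{2/3}$ at two levels $0<N_1<N_2$, then $\gamma\ge\frac12(N_2/N_1)^{2/9}$.

*Proof.* Splitting $y$ into motion and noise gives $G(N)\le G(N_1)+(N/N_2)G(N_2)$. At $N=N_1^{2/3}N_2^{1/3}$, this is at most $2\gamma\,\Omega^{1/3}N_1^{2/3}$. The first pair in the proof of Theorem III.3, with $R=0$, gives $G(N)\ge\Omega^{1/3}N^{2/3}$. Comparing the two bounds proves the claim. ∎

### B. Tuning Capabilities of the Proposed Observer

Table I lists the role of each parameter. The ISS property holds for every choice.

**Table I. Role of the tuning parameters**

| Parameter | Meaning | Effect of an increase |
|---|---|---|
| $\Omega$ | Assumed bound on the disturbance rate | Bound (8) covers faster disturbances, but is larger |
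| $h_{\min}$ | Shortest scale | Lower peak update rate, higher error floor in (8) |
| $h_{\max}$ | Longest scale | Bound (8) covers larger noises, after a longer transient |

The constant $C$ produced by the proof of Theorem III.1 is very large, so (8) should be read as a scaling law. Explicit constants are available if $E$ is known, or if the number of states may grow logarithmically with the range. The second option uses Lepskii's selection principle [16].

**Proposition IV.3.** Let Assumptions 1 and 2 hold, let $|\omega|\le\Omega$, let $N,R,D$ be valid for all time, and put $T=\sqrt{E/\Omega}$.

(i) The observer with the single scale $h_{\min}=h_{\max}=h\ge T$ satisfies $|e_\nu|\le67\,\Omega h^2$ and $|e_\sigma|\le17\,\Omega h$ for $t\ge3h$.

(ii) Run one such observer for each $h\in\{h_{\min},2h_{\min},\dots,h_{\max}\}$, and surround each estimate by the closed disc with the radius given in (i). Separately for $\nu$ and $\sigma$, output the estimate of the smallest scale whose disc meets each disc of larger scale. If $h_{\min}\le T\le h_{\max}$, then $|e_\nu|\le603E$ and $|e_\sigma|\le85\sqrt{\Omega E}$ for $t\ge3h_{\max}$.

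*Proof.* (i) Every cycle is accepted, and $\varepsilon(h)\le4E\le4\Omega h^2$. By Lemma 1, each correction leaves $|e_\nu|\le20\,\Omega h^2$ and $|e_\sigma|\le14\,\Omega h$. Now apply (3) with $u\le3h$.

(ii) Let $\rho(h)$ be the radius at scale $h$, and let $H\le2T$ be the smallest scale not below $T$. All discs of scale at least $H$ contain the true value, so the selected scale is at most $H$. If it equals $H$, the error is at most $\rho(H)$. Otherwise it is at most $\rho(H/2)+2\rho(H)$, which gives the stated constants. ∎

## V. Conclusions and future work

The ISS theorem of [4] has been extended to noisy headings and unknown yaw limits, and the feasibility of its LMIs has been settled. For heading errors of up to 30°, a known bound $\Omega$ on the disturbance rate, and $E\le V$, the best worst-case velocity and disturbance errors have the orders

$$
E=\Omega^{1/3}N^{2/3}+NR+\delta V\qquad\text{and}\qquad\sqrt{\Omega E}.
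$$

An observer with a fixed number of states attains them without knowing $N,\delta,R$, or $V$.

The guarantees concern worst-case bounded noise, and the observer makes no attempt to average random noise. Reducing the constant in (8) and testing the design on a vessel remain for future work.
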